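# The Precision Cost of Discrete-Valued Communication: A Sharp Law for Fading-Memory Networks with a Random Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured neural networks can be made to communicate in symbols by splitting each message into $G$ heads and quantizing every head with a shared codebook. This removes noise as long as the messages stay away from the decision boundaries. We determine how close to those boundaries a recurrent network can come. We assume that its $M$ components forget their state at an exponential rate $\lambda$ when the symbols are held fixed, and that a small random bias is added to the messages once and then frozen. For a fixed codebook, $M$ and $\lambda$, we prove that the worst-case number of bits of precision needed at one step, with failure probability $\delta$, is
$$\Theta\big(G^{\gamma}\ln A+G^{\gamma-1}\ln(1/\delta)\big).$$
Here $A$ is a normalized Lipschitz constant, taken above a fixed threshold, and $\gamma$ is explicit. For almost every codebook, $\gamma=\max\{1,M\tau\}$, where $\tau$ is the half-life of the components' memory. The upper bound holds for every state dimension, every time and every input sequence chosen independently of the bias. The lower bound is attained by leaky shift registers with a Lipschitz message function and a clock input.

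## 1 Introduction

A symbolic machine can run for a long time on imperfect hardware because it restores its signals at every step. A continuous recurrent network may instead amplify an error exponentially. Discrete-valued neural communication (DVNC), introduced by Liu et al. (2021), lies between the two: its components have continuous states but exchange symbols.

Liu et al. argued that this design gives noise robustness governed by the number of heads $G$ and the codebook size $L$, rather than by the dimension or the Lipschitz constant. Their theorems bound estimation errors for a single quantization step. In a recurrent model, however, the symbols feed back into later messages. Each symbol tells the network on which side of a boundary it landed, so the network can locate the boundary and move toward it.

This raises the question of how much noise such a network is guaranteed to tolerate. For components with exponentially fading memory and a randomly perturbed bias, we answer it up to a constant factor in the number of bits. The answer has three features:

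- **Long runs are cheap.** Reproducing $T$ steps exactly takes a number of bits logarithmic in $T$ and in the Lipschitz constant, whatever the state dimension.
- **Heads are expensive.** The worst-case cost grows as $G^\gamma$. For a generic codebook it is linear in $G$ exactly when $M\tau\le1$.
- **Sharing matters.** For a generic codebook, the exponent does not depend on $L$. It does depend on how many components share a bias.

Section 2 states the results. Section 3 relates them to earlier work, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Discrete-Valued Communication and Theoretical Analysis

**Recurrent DVNC.** A codebook $e=(e_1,\dots,e_L)$ consists of $L\ge2$ distinct points of $\mathbb R^d$. Let $\mathcal N(y)$ be the set of indices of the codewords nearest to $y$, and let $q(y)=\min\mathcal N(y)$. Each of $M$ components receives a message with $G$ heads. With joint state $z_t$ and input $x_t$, both taken from arbitrary sets, the network evolves by
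$$h_t=\Psi(z_t,x_t)\in(\mathbb R^d)^{M\times G},\qquad s_{t,i,g}=q(h_{t,i,g}+b_g),\qquad z_{t+1}=F(z_t,x_t,s_t).$$

The biases $b_1,\dots,b_G$ are independent and uniform on $[0,\sigma)^d$. They are drawn once, after $F$, $\Psi$, the inputs and the initial state have been fixed. Some perturbation is necessary, since otherwise a message could sit exactly on a boundary. The $M$ components share these biases. Giving every component independent biases amounts to replacing $(M,G)$ by $(1,MG)$.

The *margin* $\mathrm{mar}_t$ is the least distance from any $h_{t,i,g}+b_g$ to the set $\{y:|\mathcal N(y)|\ge2\}$. Smaller perturbations cannot change $s_t$, while slightly larger ones can.

**Fading memory.** Start two copies of the network in any two states. Feed them the same inputs and the same arbitrary symbols for $n\ge0$ steps. The network is *$(A,\lambda)$-forgetting*, where $0<\lambda<1$, if their next messages on any common input always differ by at most $\sigma A\lambda^n$ in every head.

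For example, suppose the state space has diameter $R$, and that $F$ is $\lambda$-Lipschitz and $\Psi$ is $\Lambda$-Lipschitz in the state. Then $A=\max\{2,\Lambda R/\sigma\}$ works. The effect of the symbols on the state is unrestricted, so the network as a whole may retain information forever.

**Theoretical analysis.** Let $\dim\mathcal N(y)$ be the affine dimension of the codewords nearest to $y$. Define
$$\rho=\max_{y:\,|\mathcal N(y)|\ge2}\frac{\ln|\mathcal N(y)|}{\dim\mathcal N(y)},\qquad \gamma=\max\Big\{1,\frac{M\rho}{\ln(1/\lambda)}\Big\},$$
$$P(\delta)=G^\gamma\ln A+G^{\gamma-1}\ln(1/\delta).$$
Throughout, constants depend only on $(e,M,\lambda)$. We assume $0<\sigma\le\sigma_0$, where $\sigma_0>0$ depends only on $e$.

**Theorem 1 (every network).** *There is a constant $C$ such that the following holds for all $G\ge1$, $A\ge2$ and $\delta\in(0,1)$. For every $(A,\lambda)$-forgetting network, input sequence, initial state and time $t$,*
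$$\Pr_b\big[\mathrm{mar}_t\le\sigma e^{-CP(\delta)}\big]<\delta.$$

**Theorem 2 (some network).** *There are constants $c_*>0$ and $A_0$ such that the following holds for all $G\ge2$, $A\ge A_0$ and $\delta\in(0,1)$. There are an $(A,\lambda)$-forgetting network with input $x_t=t$, an initial state and a time $t$ for which*
$$\Pr_b\big[\mathrm{mar}_t\le\sigma e^{-c_*P(\delta)}\big]\ge\delta.$$
*Its components are linear leaky shift registers, and its message function is Lipschitz in the state.*

For Lebesgue-almost every codebook, the codewords nearest to any point are affinely independent. We have $\ln(k+1)/k\le\ln2$, and the midpoint of a closest pair has exactly two nearest codewords. Hence $\rho=\ln2$ for such codebooks, and
$$\gamma=\max\{1,M\tau\},\qquad \tau=\frac{\ln2}{\ln(1/\lambda)}.$$

| Codebook | Biases | Worst-case bits of precision |
|---|---|---|
| Generic | Independent across components | $\Theta\big((MG)^{\max\{1,\tau\}}\big)$ |
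| Generic | Shared by $M$ components | $\Theta\big(G^{\max\{1,M\tau\}}\big)$ |
| Regular $L$-gon, $L\ge4$ | Independent across components | $\Theta\big((MG)^{\max\{1,\frac\tau2\log_2L\}}\big)$ |

*Table 1: Growth with $G$ when all other parameters are fixed and $A\ge A_0$.*

The exponent has an intuitive explanation. Take $M=1$ and binary heads. To read a symbol sent $n$ steps ago, a head must place its message within about $\lambda^n$ of the boundary. It therefore needs about $n/\tau$ binary digits of its bias. These digits fade too, so the $j$th must be sent again every $j\tau$ steps.

Suppose $G(n)$ heads work at depth $n$. Deepening them by $dn$ costs $G(n)\,dn/(\tau n)$ symbols per step, and that many heads must be set aside to carry those symbols. Thus $G(n)\approx Gn^{-1/\tau}$, and the heads run out at $n\approx G^\tau$. Theorem 2 implements this scheme, and Theorem 1 shows that for $\tau\ge1$ nothing improves on it.

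**Corollary 3 (long sequences).** *In the setting of Theorem 1, fix $T\ge1$. With probability at least $1-\delta$, both of the following hold.*

1. *No perturbations of size at most $\sigma e^{-CP(\delta/T)}$, added to every head at every step, change any of the first $T$ symbols. The perturbations may depend on $b$.*
2. *For some $n=O(P(\delta/T))$, the first $T$ symbols are unchanged if each message from time $n$ on is recomputed from a fixed reference state, using only the current input and the previous $n$ inputs and symbols.*

For a finite input alphabet, the machine in part 2 is a finite automaton. When the input is constant, as in the gap of the adding task studied by Liu et al., the dependence on $T$ disappears.

**Corollary 4 (constant input).** *In the setting of Theorem 1, let the input be constant. There is $N=O(P(\delta))$ such that, with probability at least $1-\delta$, the run from every initial state has $\mathrm{mar}_t>\sigma\lambda^{2N}$ for all $t\ge N^2$. At these times $s_t$ is a fixed function of the preceding $2N$ symbols. In particular, every symbol sequence is eventually periodic.*

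**Communication without discretization.** Consider the scalar system $h_t=z_t$, $z_{t+1}=4\operatorname{dist}(h_t+b,\mathbb Z)$. With the received signal held fixed, it forgets its state in one step. Yet for every $b$, it maps an interval of length $\ell$ onto one of length at least $\min\{2\ell,1\}$. Following it for $T$ steps therefore takes $\Omega(T)$ bits.

**Communication in modular and graph networks.** The modular update of Liu et al. has the form $\hat z=\mathrm{RNN}(z,x)$, $h=\mathrm{Attention}(\hat z)$, $z'=\hat z+e_s$. It is forgetting if all modules are active, the cell is a contraction in $z$ with bounded range, and attention is Lipschitz on that range. A recurrent graph network is forgetting if its states are bounded, its node updates are contractions and its edge functions are Lipschitz.

## 3 Related Works

**Discretization and recurrent networks.** DVNC builds on the quantizer of van den Oord et al. (2017). Miller and Hardt (2019) approximate a recurrent model by a truncated one when the whole update is contractive. Corollary 3 needs contraction only with the symbols held fixed. Casey (1996) and Maass and Orponen (1998) show that noise-robust analog networks recognize only regular languages. Robustness is their hypothesis, whereas here it is the conclusion. Perturbing an arbitrary instance once is the smoothed analysis of Spielman and Teng (2004).

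**Piecewise contractions.** With contractive components and constant input, DVNC is a piecewise contraction. The closest earlier results show that such maps are typically asymptotically periodic. Nogueira, Pires and Rosales (2014) prove this on the interval for almost all breakpoints. In higher dimensions, Catsigeras and Budelli (2010) and Jain and Liverani (2024) prove topological genericity under separation or piecewise injectivity. Gaivão and Pires (2024) give almost-everywhere criteria for locally bi-Lipschitz families, including affine maps on generic polyhedral partitions. Chazelle (2015) proves periodicity for randomly perturbed diffusive influence systems.

These works concern autonomous systems. Our results allow arbitrary inputs and bound the margin uniformly over all forgetting networks. To our knowledge, no earlier result determines how that margin depends on the number of quantizers.

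**Retransmission.** The idea that data needed within $n$ steps costs bandwidth $1/n$ comes from harmonic broadcasting (Juhn and Tseng, 1997; Engebretsen and Sudan, 2006). Averaged entropy inequalities give a related bound for priority encoding (Albanese et al., 1996). In our setting, the ability to retransmit must itself be paid for with retransmitted digits. This feedback produces the power law.

## 4 Discussion

For forgetting networks with a randomly perturbed bias, discrete communication gives noise robustness that is independent of the state dimension and degrades only polynomially with sequence length. Its worst-case cost is set by the number of heads, the half-life of the memory and the geometry of ties in the codebook. For a generic codebook, giving each component its own small random bias lowers the exponent from $\max\{1,M\tau\}$ to $\max\{1,\tau\}$.

**Limitations.** The constants can be large, particularly when $\lambda$ is near $1$, and we do not determine their dependence on $(e,M,\lambda)$. Theorem 2 uses a specially designed message function, so trained networks may have much larger margins. Components that hold their state indefinitely are not covered. Some such restriction is necessary, because a component with perfect memory can find a boundary by bisection and reach margin $O(2^{-t})$.

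## References

- Albanese, Blömer, Edmonds, Luby and Sudan (1996). Priority encoding transmission. *IEEE Trans. Inf. Theory* 42.
- Casey (1996). The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation* 8.
- Catsigeras and Budelli (2010). Topological dynamics of generic piecewise continuous contractive maps in n dimensions. arXiv:1003.2674.
- Chazelle (2015). Diffusive influence systems. *SIAM J. Comput.* 44.
- Engebretsen and Sudan (2006). Harmonic broadcasting is bandwidth-optimal assuming constant bit rate. *Networks* 47.
- Gaivão and Pires (2024). Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.
- Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Jain and Liverani (2024). Piecewise contractions. arXiv:2404.02371.
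- Juhn and Tseng (1997). Harmonic broadcasting for video-on-demand service. *IEEE Trans. Broadcasting* 43.
- Liu, Lamb, Kawaguchi, Goyal, Sun, Mozer and Bengio (2021). Discrete-valued neural communication. arXiv:2107.02367.
- Maass and Orponen (1998). On the effect of analog noise in discrete-time analog computations. *Neural Computation* 10.
- Miller and Hardt (2019). Stable recurrent models. *ICLR*.
- Nogueira, Pires and Rosales (2014). Piecewise contractions defined by iterated function systems. arXiv:1408.1663.
- van den Oord, Vinyals and Kavukcuoglu (2017). Neural discrete representation learning. *NeurIPS*.
- Spielman and Teng (2004). Smoothed analysis of algorithms. *J. ACM* 51.

## Appendix: Proofs

Put $c=\ln(1/\lambda)$. The constant $C$ may change from line to line. The *cell* of $a$ is the closed polyhedron $\{y:a\in\mathcal N(y)\}$. A *bisector* is the hyperplane equidistant from two codewords.

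### A.1 Two geometric lemmas

**Lemma 5.** *There are $\varepsilon_0,C_0>0$, depending only on $e$, with the following property. For $y\in\mathbb R^d$ and $0<\varepsilon\le\varepsilon_0$, at most $\exp(\rho r)$ cells lie within distance $\varepsilon$ of $y$. Here $r$ is the dimension spanned by the normals of the bisectors within distance $C_0\varepsilon$ of $y$.*

*Proof.* Let $S$ index these cells. The point $y$ violates each normalized linear inequality defining their intersection by at most $\varepsilon$. By Farkas' lemma, an infeasible system stays infeasible under a small enough relaxation. There are finitely many sets $S$, so the intersection is nonempty if $\varepsilon_0$ is small.

Hoffman's (1952) theorem says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So some $y'$ within $C_0\varepsilon$ of $y$ has $S\subseteq\mathcal N(y')$. The bisectors of pairs in $\mathcal N(y')$ pass through $y'$, so $r\ge\dim\mathcal N(y')$. The definition of $\rho$ finishes the proof. ∎

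**Lemma 6.** *Take arbitrary translates of $\ell\ge1$ bisectors with linearly independent normals. A uniform point of a cube of side $s$ lies within distance $\eta$ of all of them with probability at most $(C\eta/s)^\ell$.*

*Proof.* Complete the unit normals to a basis of unit vectors, and use inner products with this basis as coordinates. On the set in question, $\ell$ coordinates lie in intervals of length $2\eta$, and the others lie in intervals of length $\sqrt d\,s$. Only finitely many Jacobians occur. ∎

We take $\sigma_0\le\varepsilon_0/(1+\sqrt d)$.

### A.2 The main estimate

**Proposition 7.** *Let $A\ge2$ and $\delta\in(0,1)$. There is an integer $N=O(P(\delta))$, $N\ge2$, such that the following holds for every $(A,\lambda)$-forgetting network and input sequence. Outside an event of probability less than $\delta$, the run from every initial state has margin greater than $\sigma A\lambda^{2N}$ at time $N^2$.*

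*Proof.* Put
$$D=\ln(1/\delta),\qquad \nu=\big\lceil\max\{\nu_0,\ (\ln A)/c,\ D/G\}\big\rceil,\qquad N=\nu K^2.$$
Here $\nu_0$ is a large constant, and the integer $K\ge5$ is chosen at the end. No constant below depends on $K$ or $\nu$. Shift time so that runs start at $-N^2$ and the margin is measured at time $0$.

**Step 1: conditioning on failure.** Fix a reference state. For a sequence of symbols $w$, let $h_u^n$ be the message at time $u$ obtained by starting in the reference state at time $u-n$ and feeding in $w_{[u-n,u)}$.

For each word $w$ on $[-N^2,0)$, consider the biases for which some initial state produces $w$ and has $\mathrm{mar}_0\le\sigma A\lambda^{2N}$. Let $E_w$ be the closure of this set in $[0,\sigma)^{dG}$, and let $E=\bigcup_wE_w$. By forgetting, the following closed conditions hold on $E_w$:

**(i)** For $-N^2+n\le u<0$, each $h^n_{u,i,g}+b_g$ is within $\sigma A\lambda^n$ of the cell of $w_{u,i,g}$.

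**(ii)** Some $h^{2N}_{0,i,g}+b_g$ is within $2\sigma A\lambda^{2N}$ of a bisector.

Suppose for a contradiction that $\Pr(E)\ge\delta$. From now on, $b$ is uniform on $E$, and $w$ is the first word in a fixed order with $b\in E_w$. The law of $b$ has relative entropy at most $D$ with respect to the original uniform law. Extend $w$ to all integer times by a fixed symbol, and extend the inputs arbitrarily. We write $H$ for entropy and $I$ for mutual information.

**Step 2: scales.** For $3\le k\le K$, define
$$n_k=\nu k^2,\qquad \Delta_k=\nu(2k+1),\qquad m_k=n_k-\Delta_k,\qquad j_k=\Big\lfloor\frac{cm_k-\ln A}{\ln2}\Big\rfloor\ge0.$$
Thus $n_{k+1}=n_k+\Delta_k$. Let $B_k$ be the dyadic subcube of $[0,\sigma)^{dG}$ of side $\sigma2^{-j_k}$ that contains $b$. This side is at least $\sigma A\lambda^{m_k}$.

For $k\ge4$, let $D_k$ be the expected relative entropy of the law of $B_k$ given $B_{k-1}$, with respect to the uniform law on the subcubes of $B_{k-1}$. The chain rule gives $\sum_kD_k\le D$.

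Let $\omega_t$ be the probability distribution on $\mathbb Z$ proportional to $e^{-|t|/N}$, and put
$$f_k(n)=\sum_t\omega_tH\big(w_{[t-n,t)}\mid B_k\big),\qquad \Phi_k=f_k(n_{k+1})\quad(k<K).$$
Counting symbols gives $\Phi_3\le16\nu MG\ln L$. We now fix $4\le k<K$ and bound $\Phi_k$ in terms of $\Phi_{k-1}$.

Put $\varepsilon_k=(1+\sqrt d)\sigma2^{-j_k}\le\varepsilon_0$. Let $\bar b$ be the lower corner of $B_k$, and set $y_{u,i,g}=h^{m_k}_{u,i,g}+\bar b_g$. Consider all bisectors within $C_0\varepsilon_k$ of some $y_{u,i,g}$ with $u\in[t-\Delta_k,t)$ and $i\le M$. Let $R_{t,g}$ be the dimension spanned by their normals, and put
$$a_k=\sum_t\omega_t\sum_g\mathbb E R_{t,g}.$$
The number $R_{t,g}$ is a function of $W_t=w_{[t-n_k,t)}$ and $\bar b_g$.

**Step 3: near-ties reveal digits of the bias.** Fix values of $W_t$ and $B_{k-1}$, and temporarily choose $B_k$ uniformly inside $B_{k-1}$. The numbers $R_{t,g}$ are then independent across $g$.

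If $R_{t,g}\ge\ell$, there are $\ell$ witnesses with independent normals, each consisting of a time, a component and a bisector. There are at most $(\Delta_kML^2)^\ell$ choices. Replacing $\bar b_g$ by any point of its subcube changes distances by at most $\varepsilon_k$. Since $m_k-m_{k-1}=\nu(2k-3)$, Lemma 6 gives
$$\Pr\nolimits_{\rm unif}[R_{t,g}\ge\ell]\le\big(C_1\Delta_ke^{-c\nu(2k-3)}\big)^\ell.$$
Set $\theta_k=c\nu(2k-3)-\ln(2C_1k^2\Delta_k)$. If $\nu_0$ is large enough, then
$$\theta_k\ge0,\qquad \frac{\theta_k}{\Delta_k}\ge c-\frac{C\ln k}{k}.\tag{1}$$
Moreover,
$$\mathbb E_{\rm unif}\exp\Big(\theta_k\sum_gR_{t,g}\Big)\le\Big(1+\sum_{\ell\ge1}(2k^2)^{-\ell}\Big)^G\le e^{G/k^2}.$$

Return to the actual law. The expected relative entropy of $B_k$ given $(W_t,B_{k-1})$, with respect to the uniform choice, equals $I(W_t;B_k\mid B_{k-1})+D_k$. Apply the inequality $\mathrm{KL}(Q\|Q')\ge\mathbb E_Q\varphi-\ln\mathbb E_{Q'}e^\varphi$ with $\varphi=\theta_k\sum_gR_{t,g}$, and average over $t$. Writing $X_k=f_k(n_k)$, we obtain
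$$\Phi_{k-1}-X_k=\sum_t\omega_tI(W_t;B_k\mid B_{k-1})\ge\theta_ka_k-D_k-\frac G{k^2}.\tag{2}$$
The equality also shows that $X_k\le\Phi_{k-1}$.

**Step 4: only near-ties create entropy.** Put
$$v(u)=H\big(w_u\mid w_{[u-n_k,u)},B_k\big),\qquad Y_k=\sum_t\omega_t\sum_{u\in[t-\Delta_k,t)}v(u).$$
Suppose $-N^2+N\le u<0$. The conditioning in $v(u)$ determines every $y_{u,i,g}$. By (i), the cell of $w_{u,i,g}$ is within $\varepsilon_k$ of that point. Lemma 5 therefore gives
$$v(u)\le M\rho\sum_g\mathbb ER_{t,g}\qquad\text{whenever }u\in[t-\Delta_k,t).$$
Outside $[-N^2,0)$ we have $v(u)=0$. The remaining $N$ times contribute at most $N^2e^{2-N}MG\ln L$ to $Y_k$. For large $\nu_0$, this is at most $G/N\le G/k^2$. Hence
$$Y_k\le M\rho\Delta_ka_k+\frac G{k^2}.\tag{3}$$

The chain rule also gives $H(W_t\mid B_k)\ge\sum_{u\in[t-n_k,t)}v(u)$. Consequently,
$$X_k\ge\sum_uv(u)\sum_{j=1}^{n_k}\omega_{u+j},\qquad\text{while}\qquad Y_k=\sum_uv(u)\sum_{j=1}^{\Delta_k}\omega_{u+j}.$$
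Since $\Delta_k\le n_k$, the weights for a given $u$ differ by a factor of at most $e^{n_k/N}$. Thus
$$Y_k\le e^{n_k/N}\frac{\Delta_k}{n_k}X_k.\tag{4}$$
Finally, splitting a window of length $n_{k+1}$ into its first $n_k$ and last $\Delta_k$ symbols gives
$$\Phi_k\le e^{\Delta_k/N}X_k+Y_k.\tag{5}$$

**Step 5: solving the recursion.** Let $\kappa_k=\min\{1,\theta_k/(M\rho\Delta_k)\}\in[0,1]$. By (2) and (3),
$$X_k+\kappa_kY_k\le\Phi_{k-1}+D_k+\frac{2G}{k^2}.$$
By (1), $1-\kappa_k\le1-1/\gamma+C(\ln k)/k$. Bound $(1-\kappa_k)Y_k$ using (4) and $e^{n_k/N}\le1+2k^2/K^2$. Then (5) yields
$$\Phi_k\le e^{\Delta_k/N}(1+\zeta_k)\Big(\Phi_{k-1}+D_k+\frac{2G}{k^2}\Big),$$
where
$$\zeta_k=\Big(1-\frac1\gamma+\frac{C\ln k}k\Big)\Big(1+\frac{2k^2}{K^2}\Big)\Big(\frac2k+\frac1{k^2}\Big).$$
Over $4\le k<K$, we have $\sum\Delta_k\le N$ and $\sum\zeta_k\le2(1-1/\gamma)\ln K+C$. Since $D\le\nu G$, iteration gives
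$$\Phi_{K-1}\le C\nu G\,K^{2-2/\gamma}.\tag{6}$$

**Step 6: a small margin needs more entropy.** Let $W=w_{[-2N,0)}$ and $B=B_{K-1}$. The side of $B$ is at least $\sigma A\lambda^N$. Given $W$ and $B$, condition (ii) and Lemma 6 confine $b$ to a fraction at most $CG\lambda^N$ of $B$. So its conditional law has relative entropy at least $cN-\ln(CG)$ with respect to the uniform law on $B$. Given $B$ alone, the expected relative entropy is at most $D$. Therefore
$$H(W\mid B)\ge I(W;b\mid B)\ge cN-\ln(CG)-D.$$

For each $0\le t<N$, the three windows of length $N$ ending at $t$, $t-N$ and $t-2N$ cover $[-2N,0)$. Also, $\omega_t\ge e^{-2}/(3N)$ for $|t|\le2N$. Summing over these covers gives
$$H(W\mid B)\le3e^2f_{K-1}(N)=3e^2\Phi_{K-1}.$$
Together with (6), these bounds imply $c\nu K^2\le C\nu GK^{2-2/\gamma}$. That is, $K^{2/\gamma}\le C_2G$ for a constant $C_2$.

Choose $K$ to be the least integer at least $5$ that violates this inequality. Then $\Pr(E)<\delta$, and $N=\nu K^2=O(\nu G^\gamma)=O(P(\delta))$. ∎

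### A.3 Proofs of Theorem 1 and the corollaries

*Proof of Theorem 1.* For $t\ge N^2$, apply Proposition 7 starting at time $t-N^2$, and note that $A\lambda^{2N}\ge e^{-CP(\delta)}$. For smaller $t$, prepend copies of a new input on which $\Psi$ is constant and $F$ returns the given initial state. The enlarged network is still $(A,\lambda)$-forgetting, and its run from time $0$ is unchanged. ∎

*Proof of Corollary 3.* By a union bound, with probability at least $1-\delta$ the first $T$ margins all exceed $\varepsilon=\sigma e^{-CP(\delta/T)}$. While a perturbed run has produced the original symbols, it has the original state, so its next symbol is also unchanged. This proves part 1 by induction. For part 2, take the least $n$ with $\sigma A\lambda^n\le\varepsilon$ and use the same induction. ∎

*Proof of Corollary 4.* With constant input, every tail of a run is itself a run. So the single event of Proposition 7 gives $\mathrm{mar}_t>\sigma A\lambda^{2N}$ for all runs and all $t\ge N^2$. By forgetting, $h_t$ and $h_t^{2N}$ then produce the same symbols. The latter depends only on the preceding $2N$ symbols, which take finitely many values. ∎

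### A.4 Proof of Theorem 2

**Step 1: two operations.** Choose $y_*$ attaining $\rho$. Put $S=\mathcal N(y_*)$, $\mu=|S|$ and $p=\dim\mathcal N(y_*)$, so that $\rho=(\ln\mu)/p$. Let $V$ be the span of the differences of the codewords in $S$.

For small $v$, the set $\mathcal N(y_*+v)$ consists of the indices $a\in S$ that maximize $\langle e_a,v\rangle$. It depends only on the projection $\Pi_Vv$. All messages below lie within $C\sigma$ of $y_*$, with $C$ depending only on $e$, so this description applies once $\sigma_0$ is small.

The codewords in $S$ lie on a sphere, so each is a vertex of their convex hull. Choose $p$ edges of this hull whose direction vectors $v_1,\dots,v_p$ form a basis of $V$. Define coordinates of the bias by
$$\xi_{g,j}=\frac12+\frac{\langle v_j,b_g\rangle}{4\sigma\sqrt d\,\|v_j\|}\in(0,1).$$
For $\xi\in[0,1]^p$, let $\beta(\xi)\in V$ be the vector with coordinates $\xi$ under the same formula. Then $\beta$ is bounded by $C\sigma$, is $C\sigma$-Lipschitz, and satisfies $\beta(\xi_g)=\Pi_Vb_g$. Head $g$ can perform two operations.

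- **Test.** Given $j$ and $r\in[0,1]$, send $y_*-\beta(r,\dots,r)+\sigma u_j$. Here $u_j$ is a fixed, sufficiently long vector whose inner product is maximized over the hull exactly on edge $j$. The resulting symbol is an endpoint of that edge, and it reveals whether $\xi_{g,j}>r$. Ties will have probability zero.
- **Write.** Given $a\in S$ and an estimate with $\|\hat\xi_g-\xi_g\|_\infty\le\eta\le1$, send $y_*-\beta(\hat\xi_g)+C'\sigma\eta(e_a-y_*)$. Among the codewords in $S$, $e_a$ uniquely maximizes the inner product with $e_a-y_*$. So for a large constant $C'$, the resulting symbol is $a$.

**Step 2: the protocol.** Expand the coordinates in base $\mu$, and identify $S$ with the digits. Let
$$U_1=\Big\lfloor\frac{\ln(1/\delta)}{Gp\ln\mu}\Big\rfloor.$$
Hard-wire the most likely joint value of the first $U_1$ digits of all $Gp$ coordinates. It is correct with probability at least $\mu^{-GpU_1}\ge\delta$. Estimates $\hat\xi_g$ are always the truncated expansions formed from the digits known so far.

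There are stages $g=1,\dots,G-1$. At the start of stage $g$, let $U_g$ be the least number of known digits among the coordinates of head $g$. Put
$$\ell_g=\Big\lfloor\frac{U_g\ln\mu+\ln A'}{c}\Big\rfloor,\qquad A'=A/C_3,$$
where $C_3$ is fixed in Step 3. We take $A_0$ large enough that $\ell_g\ge\mu$.

From this stage on, head $g$ of each component is a *store*. It has $\ell_g$ slots, namely the residue classes of time modulo $\ell_g$. At every step it uses Write with $\eta=\mu^{-U_g}$ to repeat the symbol it produced $\ell_g$ steps earlier, except when a slot is being filled.

During stage $g$, these $M\ell_g$ slots are filled one at a time. Each receives the next unknown digit of a coordinate of some head $g'>g$, chosen by a rule given in Step 4. Head $g'$ of the first component determines this digit by $\mu-1$ Tests, made immediately before a time belonging to the slot. The store then writes the result. Afterwards, the digit is read from the most recent occurrence of its slot. Idle heads send $y_*$.

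The schedule does not depend on $b$, so the clock input determines it. If the hard-wired digits are correct, induction shows that almost surely every stored digit is correct.

Let $U_G$ be the least number of known digits among the coordinates of head $G$ after the last stage. Head $G$ now sends $y_*-\beta(\hat\xi_G)$. With the bias added, this lies within $C\sigma\mu^{-U_G}$ of $y_*+\Pi_{V^\perp}b_G$, where all of $S$ is tied. Thus, with probability at least $\delta$,
$$\mathrm{mar}_t\le C\sigma\mu^{-U_G}.\tag{7}$$

**Step 3: the network forgets.** Apply the same rules to arbitrary symbol histories, reading any invalid digit or test outcome as $0$. Under both rules in Step 4, the numbers $U_g$ are nondecreasing, and every digit in store $g$ has position greater than $U_g$.

Consider two histories at the same time that agree on their last $n$ symbols. Let $g$ be the first store with $\ell_g>n$. If there is none, the two messages coincide. Otherwise, all digits in earlier stores agree, so every estimate and test level differs by at most
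$$\mu^{-U_g}\le A'\lambda^{\ell_g}\le A'\lambda^n.$$
The symbol to be written by store $g'$ depends only on the last $\ell_{g'}$ symbols. It can differ only if $g'\ge g$, and then its effect on the message is at most $C\sigma\mu^{-U_g}$. So the messages differ by at most $C_3\sigma A'\lambda^n=\sigma A\lambda^n$, for a constant $C_3$ depending only on $e$.

Now let each component keep the state $(\lambda^j\chi_{t-1-j})_{0\le j<\ell_{G-1}}$, where $\chi_u$ is the one-hot encoding of its symbols at time $u$. This is a linear shift register that contracts by $\lambda$ in the supremum norm. The set of such joint states has diameter $1$. Two states whose histories first differ at lag $n+1$ are at distance $\lambda^n$. The message function is therefore $\sigma A$-Lipschitz on this set, and the network is $(A,\lambda)$-forgetting.

**Step 4: counting digits.** Put $\gamma_0=M\rho/c$ and $\alpha=(\ln A'-c)/\ln\mu-1$. The definition of $\ell_g$ gives
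$$\frac{M\ell_g}{p}\ge\gamma_0(U_g+1+\alpha).\tag{8}$$
For large $A_0$, we also have $\alpha\ge1$ and
$$U_1+\alpha=\Omega\Big(\ln A+\frac{\ln(1/\delta)}G\Big).\tag{9}$$

*Case $\gamma_0\le1$.* Give every slot to head $G$, cycling through its $p$ coordinates. Then $U_g=U_1$ for $g<G$, and (8) gives
$$U_G\ge(G-1)\gamma_0(U_1+\alpha)-1.$$

*Case $\gamma_0>1$.* Order the coordinates by head. In stage $g$, give each slot to the last coordinate, among heads $g+1,\dots,G$, that has the fewest known digits. The counts on the remaining coordinates stay nondecreasing in this order and differ by at most one.

Let $\bar U_g$ be the mean count over heads $g,\dots,G$ after $g-1$ stages. Then $U_g=\lfloor\bar U_g\rfloor$, and removing head $g$ does not lower the mean. By (8),
$$\bar U_{g+1}+\alpha\ \ge\ \bar U_g+\alpha+\frac{M\ell_g}{p(G-g)}\ \ge\ (\bar U_g+\alpha)\Big(1+\frac{\gamma_0}{G-g}\Big).$$
It follows that
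$$U_G\ge(U_1+\alpha)\Big[\prod_{j=1}^{G-1}\Big(1+\frac{\gamma_0}j\Big)-1\Big]-1,$$
and the bracket is $\Omega(G^{\gamma_0})$ for $G\ge2$.

In both cases, (9) gives $U_G+1=\Omega(P(\delta))$. Since $P(\delta)\ge\ln A_0$, taking $A_0$ large absorbs this additive constant and the factor $C$ in (7). Hence $\mathrm{mar}_t\le\sigma e^{-c_*P(\delta)}$ with probability at least $\delta$. ∎
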